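\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\Th}{\Theta}
\newcommand{\eps}{\varepsilon}
\newcommand{\tS}{\widetilde\Sigma}
\title{Sharp Rates for Certifying Distributionally Robust Decisions\\
from Projection Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Scalar projections can determine a robust decision and still be very slow
to certify it. Ahadi and Paynabar obtained a budget quadratic in the
inverse decision margin $\Delta$, assuming Gaussian responses and a linear
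modulus for the risk contrasts. We remove both assumptions and find the
exact worst-case rate. Suppose the latent moments in dimension $M$ are
unrestricted, the queries span, and the covariances consistent with them
have largest rank $r$. Under bounded kurtosis, order
$\Delta^{-\nu}\log(1/\delta)$ observations suffice, where
$\nu=2^{M-r+1}$ for $r\le2$ and $\nu=2^{M-r+2}$ for $r\ge3$. For every
$M$ and $r$ there are Gaussian instances on which no adaptive rule does
better. The exponent can thus be $4$ at a positive definite covariance,
and its maximum is $2^M$. We also give a sequential rule that is valid
under any bounded standardized moment above the fourth. On hard Gaussian
instances at high confidence, its expected sample size matches the
information lower bound with leading constant arbitrarily close to one.
\end{abstract}

\section{Introduction}

An experiment may reveal one linear projection of a random vector at a
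time, while the decision depends on the mean and covariance of the whole
vector. We consider the choice, from a finite list, of the decision with
least mean-plus-standard-deviation risk. The projections can leave many
moment models indistinguishable. If one decision wins by a margin
$\Delta>0$ in all of them, one may hope to certify it from data. We ask
how much data this takes.

The model is that of Ahadi and Paynabar~\cite{ap}. Their certification
theorem (Theorem~3 there) yields a checkpoint budget of order
$\Delta^{-2}\log(1/\delta)$ at error level $\delta$. This rate assumes
Gaussian responses and a linear modulus: the worst risk contrast must fall
at most linearly when the queried moments are perturbed. Without the
modulus they prove eventual certification but no rate. They leave open the
square-root singularity at zero decision variance and the expected
stopping time, and their computed budgets exceed their lower bounds by
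factors of 21 to 52.

The modulus can fail badly, and then so does the quadratic rate. Three
effects determine what replaces it. First, positive semidefiniteness can
identify hidden covariances through a chain of implications, each of which
takes a square root of the statistical error. Second, a competitor whose
variance can vanish costs one further square root, even if the true
covariance is positive definite. Third, that last loss cannot occur at
rank one or two.

Our main result, Theorem~\ref{thm:main}, accounts for these effects
exactly. It gives a checkpoint budget with no modulus, variance floor, or
Gaussian assumption, and a matching worst-case lower bound for every
dimension and rank. Exponents exponential in the dimension arise already
for the coordinate and pair-sum queries used in \cite{ap}. We also
characterize the query sets for which the quadratic rate always holds.
Theorem~\ref{thm:seq} treats individual instances. It bounds the expected
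stopping time and shows that, on hard Gaussian instances, validity under
heavy tails costs nothing to first order.

\section{Related work}

The risk criterion is the worst-case linear loss over the moment set of
Delage and Ye~\cite{dy}, and the Gaussian observation law is that of Weltz
et al.~\cite{weltz}. Fibers, margins, and the confidence-set certificate
are taken from \cite{ap}. Semidefinite bounds on partially identified
covariances appear in \cite{gsell,hh,bp}. That a modulus of continuity
governs statistical rates is a principle of Donoho and Liu~\cite{dl}.

Sturm~\cite{sturm} used facial reduction to prove a H\"older error bound
with exponent $2^{-d}$ for a semidefinite system of singularity degree
$d$, and gave an example attaining it. See \cite{dw} for a survey,
\cite{lourenco} for polyhedral side constraints, and \cite{nll,pataki}
for recent work. Our upper bound starts from Sturm's argument. The further
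steps are a one-sided bound for standard deviations and the improvement at
low rank. Our first hard family adapts his example, which cannot be used
as it stands because a query is a rank-one measurement with positive
value. Our pair-sum family follows the idea of iteratively rigid
frameworks \cite{cg}, which Tanigawa~\cite{tanigawa} used to obtain
completion problems of large singularity degree. These works do not
address sample complexity, and we know of no earlier determination of the
margin exponent.

Change-of-measure lower bounds and asymptotically matching rules are
standard in parametric bandits \cite{kcg,gk}. They extend to unknown
variances \cite{jdk} and, under a continuous-selection assumption, to
vector exponential families \cite{prabhu}. Our sequential rule has the
explore-then-verify form of Karnin~\cite{karnin} and Chen et
al.~\cite{chen}; the latter give nonasymptotic bounds, up to constants,
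for general hypotheses on unit-variance Gaussian means. For heavy tails,
Agrawal et al.~\cite{akj} obtain asymptotic optimality for tail-risk
measures of unstructured arms. Cho and Kallus~\cite{ck} reach the Gaussian
complexity for nonparametric means with asymptotic error control. Gaussian
efficiency with exact error control is known in mean estimation
\cite{catoni,rm}, and our soundness proof uses Catoni's device of bounding
an exponentiated score by a polynomial. Theorem~\ref{thm:seq} has exact
error control for hypotheses that couple unknown means and variances
across queries.

\section{Model and objective}

We identify queries and decisions with their feature vectors. Let
$S,\X\subset\R^M$ be finite and let $K=|S|$. Each round the learner picks
$q\in S$ and sees $y=q^\top\xi$ for a fresh independent copy of a latent
vector $\xi$. Its mean and covariance
$\theta^\star=(\mu^\star,\Sigma^\star)$ lie in a known class
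$\Th\subseteq\R^M\times\mathbb S^M_+$. For a fixed $c>0$, put
\[
 b_q(\theta)=(q^\top\mu,\;q^\top\Sigma q),\qquad
 \sigma_\Sigma(x)=\sqrt{x^\top\Sigma x},\qquad
 R_\theta(x)=x^\top\mu+c\,\sigma_\Sigma(x).
\]
Write $b_q^\star=b_q(\theta^\star)=(m_q^\star,v_q^\star)$. As in
\cite{ap}, all $v_q^\star$ are positive. In the sample-size bounds,
$x^\star$ is the unique minimizer of $R_{\theta^\star}$ over $\X$, and the
other decisions are its competitors.

Fix a known $\kappa\ge15$. For $4\le p\le6$, let $\cL_p$ consist of the
latent laws with moments $(\mu,\Sigma)\in\Th$ and
\[
 \E|q^\top(\xi-\mu)|^p\le\kappa\,(q^\top\Sigma q)^{p/2},\qquad q\in S.
\]
This class contains the Gaussian laws. A rule returns a decision or the
unresolved symbol $\bot$ after $T$ observations. It is
\emph{$\delta$-correct} on a class if, under each law in the class, it
returns a nonoptimal decision with probability at most $\delta$.
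Throughout, $0<\delta\le1/4$.

For $b=(m,v)$ with $v>0$ and $b'=(m',v')$, let $a=(m'-m)/\sqrt v$ and
$s=v'/v$. The Gaussian relative entropy and its quadratic approximation
are
\begin{equation}
 D(b,b')=\frac12\Bigl(\log s+\frac{1+a^2}{s}-1\Bigr),\qquad
 Q(b,b')=\frac{a^2}{2}+\frac{(s-1)^2}{4},
 \label{eq:DQ}
\end{equation}
with $D=\infty$ if $s=0$. Let $A_x$ be the set of $\theta\in\Th$ at which
$x$ is not optimal. With $|\omega|=\sum_q\omega_q$ and $0\cdot\infty=0$,
define
\begin{equation}
 T^\star=\inf\Bigl\{|\omega|:\ \omega\in\R^S_+,\
 \sum_q\omega_qD(b_q^\star,b_q(\theta))\ge1
 \text{ for all }\theta\in A_{x^\star}\Bigr\}.
 \label{eq:Tstar}
\end{equation}
Suppose a rule is $\delta$-correct on Gaussian laws and returns $x^\star$
with probability at least $1-\delta$ under
$\mathcal N(\mu^\star,\Sigma^\star)$. By the change-of-measure inequality
\cite{kcg}, its query counts satisfy
$\sum_q\E N_q\,D(b_q^\star,b_q(\theta))\ge\operatorname{kl}(1-\delta,\delta)$
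for every $\theta\in A_{x^\star}$, where $\operatorname{kl}$ is binary
relative entropy. Hence
\begin{equation}
 \E T\ge T^\star\operatorname{kl}(1-\delta,\delta)
 \ge\tfrac13T^\star\log(1/\delta).
 \label{eq:lower}
\end{equation}

\section{Stability of identification from queried projections}

\subsection{Fibers and a H\"older modulus}

The fiber is the set of $\theta\in\Th$ with $b_q(\theta)=b_q^\star$ for
all $q$. The margin $\Delta$ is the infimum of
$R_\theta(z)-R_\theta(x^\star)$ over the fiber and all competitors $z$.
Let $F$ be the set of covariance matrices in the fiber, and let $r\ge1$ be
their largest rank.

We call the model \emph{polyhedral} if
$\Th=\mathcal U\times(\cP\cap\mathbb S_+^M)$ for closed polyhedra
$\mathcal U\subseteq\R^M$ and $\cP\subseteq\mathbb S^M$, and $F$ is
bounded. This allows known entries, affine covariance structures, and box
constraints. Boundedness is automatic if $\cP$ is bounded or $S$ spans
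$\R^M$. The model is \emph{unrestricted} if
$\Th=\R^M\times\mathbb S^M_+$ and $S$ spans $\R^M$.

An instance is \emph{regular} if at least one of the following holds:
\begin{itemize}
\item[(R1)] each competitor's variance is positive on all of $F$ or zero
on all of $F$;
\item[(R2)] the model is unrestricted and $r=2$.
\end{itemize}
If $r=1$, the convex set $F$ lies on a ray and any query fixes the scale.
Then $F$ is a single point and (R1) holds. Define
\begin{equation}
 \nu=\begin{cases}2^{M-r+1}&\text{for a regular instance},\\
 2^{M-r+2}&\text{otherwise}.\end{cases}
 \label{eq:nu}
\end{equation}
In particular $\nu\le2^M$. Constants written $C_\star$ may depend on
$\Th,S,\X,c,p,\kappa$ and the variances $v_q^\star$. They do not depend on
$\mu^\star$, $\Delta$, or $\delta$. Thus the margin can tend to zero
through the mean while $C_\star$ stays fixed.

\begin{proposition}[H\"older modulus]
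\label{prop:modulus}
In a polyhedral model, every $\theta\in\Th$ with
$\eps=\max_q\|b_q(\theta)-b_q^\star\|\le1$ satisfies
\[
 R_\theta(z)-R_\theta(x^\star)\ge\Delta-C_\star\eps^{2/\nu}
 \qquad\text{for all }z\ne x^\star.
\]
Consequently $T^\star\le C_\star\Delta^{-\nu}$ when $0<\Delta\le1$.
\end{proposition}

\paragraph{Proof.} See Appendix~\ref{app:modulus}.

\subsection{Projection models that attain the modulus}

Fix queries, decisions, and $\Sigma^\star$. We say that they \emph{force
exponent $\nu_0$} if, for some $c_0>0$ and all small $\Delta>0$, there is
a mean $\mu^\star$ with margin $\Delta$ and
$T^\star\ge c_0\Delta^{-\nu_0}$.

\begin{proposition}[Hard instances]
\label{prop:hard}
The unrestricted model contains the following two-decision instances.
\begin{itemize}
\item[(a)] For $1\le r\le M$, an instance of largest rank $r$ that forces
exponent $2^{M-r+1}$. The competitor has variance one throughout $F$.
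\item[(b)] For $3\le r\le M$, an instance of largest rank $r$ that forces
exponent $2^{M-r+2}$. The risk contrast is constant on the fiber.
\item[(c)] For $M\ge4$, an instance that forces exponent $2^{M-2}$ and
whose queries are the coordinate vectors and $2M-3$ pair sums
$(e_i+e_j)/\sqrt2$. The covariance is identified and has rank three, and
both decisions have positive variance.
\end{itemize}
\end{proposition}

\paragraph{Proof.} See Appendix~\ref{app:hard}.

\medskip
Part (c) shows that the linear modulus can fail with no zero decision
variance and no ambiguity about the moments. The next statement says when
the query set alone guarantees it.

\begin{proposition}[Query sets with a quadratic rate]
\label{prop:design}
Consider an unrestricted model with pairwise nonparallel queries. If $S$
is a basis, Proposition~\ref{prop:modulus} holds with $\nu=2$ for every
covariance and decision set. Otherwise some covariance and two decisions
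force exponent $4$.
\end{proposition}

\paragraph{Proof.} See Appendix~\ref{app:design}.

\begin{remark}[The constant must depend on the variances]
\label{rem:constant}
Query $e_1$, $e_2$, $e_1\pm e_3$, and $e_2+e_3$ in $\R^3$. Let
$\mu^\star=0$ and $\Sigma^\star=uu^\top$ with $u=(1,1,t)$, $0<t<1/2$. The
queries show that the first two coordinates are perfectly correlated with
the third, so $F=\{\Sigma^\star\}$. For $x^\star=e_1-e_2$ and $z=e_1$ the
margin is $c$. Replacing $u$ by $(1,-1,t)$ reverses the decision and
changes only one query variance, from $(1+t)^2$ to $(1-t)^2$. Hence
$T^\star\to\infty$ as $t\to0$, at a fixed margin.
\end{remark}

\section{Two decision certificates}

Call an estimate $\hat b=(\hat b_q)_{q\in S}$ \emph{$\eps$-accurate} if
its variances are positive and $Q(\hat b_q,b_q^\star)\le\eps^2$ for all
$q$. For $n$ independent copies of a variable with variance $\sigma^2$,
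the median of $\lceil8\log(1/\alpha)\rceil$ block means has error
$O(\sigma\sqrt{\log(1/\alpha)/n})$ with probability at least $1-\alpha$
\cite{lm}. Apply this to the responses and to the halved squared
differences of disjoint pairs of responses. On $\cL_4$, for
$\eps\le1/10$ and $\alpha\le1/4$, it gives an $\eps$-accurate estimate
with probability at least $1-\alpha$ from
\begin{equation}
 n\ge C_0\,\eps^{-2}\log(K/\alpha)
 \label{eq:mom}
\end{equation}
responses per query, where $C_0$ depends only on $\kappa$. Neither rule
below certifies from an estimate with a zero variance. Both are therefore
trivially correct at laws with a degenerate query.

\paragraph{Checkpoint rule.}
Fix checkpoints $N_1<\dots<N_J$. By checkpoint $j$, sample each query
$n_j=\lfloor N_j/K\rfloor$ times, and put
$\eps_j^2=C_0\log(KJ/\delta)/n_j$. If $\eps_j\le1/10$ and the estimated
variances are positive, form
\[
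 \mathcal H_j=\{\theta\in\Th:
 Q(\hat b_q,b_q(\theta))\le\eps_j^2\text{ for all }q\}.
\]
Return $x$ if $\mathcal H_j$ is nonempty and, for every $z\ne x$, a valid
lower bound on $\inf_{\mathcal H_j}[R_\theta(z)-R_\theta(x)]$ is positive.
Return $\bot$ if no checkpoint succeeds. This is the certificate of
\cite{ap} with robust estimates, and $\mathcal H_j$ is convex when $\Th$
is.

\paragraph{Sequential rule.}
Let $p>4$ and fix a small tolerance $\eta>0$. For a large constant
$C_1=C_1(p,\kappa)$, put
\[
 \rho=\eta^{C_1},\qquad \tau=(\eta\rho)^2/8,\qquad
 n_0=\lceil(K/\eta)^{C_1}\rceil.
\]
A \emph{plan at $b$} is a pair $(x,\omega)$ with all $\omega_q\ge1/\tau$
and
\begin{equation}
 \sum_q\omega_qQ(b_q,b_q(\theta))\ge1\qquad\text{for all }\theta\in A_x.
 \label{eq:plan}
\end{equation}
Its cost is $|\omega|$. Condition~\eqref{eq:plan} says that $x$ is optimal
throughout an open ellipsoid of queried moments, so it is a contrast
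problem of the type considered in \cite{ap}.

The rule makes attempts $k=1,2,\dots$, always with fresh observations.
Attempt $k$ uses
\[
 \lambda=2^{k-1},\qquad
 \beta=(1+C_1\eta)\log(2^k/\delta)+K\eta^{-3}.
\]
\begin{enumerate}
\item \emph{Pilot.} At stage $j=1,2,\dots$, let $t_j=2^jn_0$. Use
\eqref{eq:mom} to obtain a fresh estimate $\hat b$ with
$\eps=\eta/\sqrt{t_j}$ and $\alpha=\alpha_j=\eta/(n_0(j+1)^2)$. If its
variances are positive and plans at $\hat b$ exist, select one whose cost
is within a factor $1+\eta$ of the infimum. (Taking the first such
rational plan in a fixed enumeration makes the choice measurable.) End the
pilot as soon as the selected plan $(x,\omega)$ has $|\omega|\le t_j$.
\item \emph{Check.} Sample each query
$n_q=\lceil\lambda\beta\omega_q\rceil+n_0$ times. For a response $y$ at
$q$, put $u=(y-\hat m_q)/\sqrt{\hat v_q}$ and
$U=(u,(u^2-1)/\sqrt2)^\top$. Let $\bar U_q$ and $\bar V_q$ be the averages
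of $U$ and $UU^\top$ at $q$. Return $x$ if
\begin{equation}
 \bar V_q\preceq(1+\eta)\lambda I\ \text{ for all }q
 \qquad\text{and}\qquad
 \sum_qn_q\|\bar U_q\|^2\le22\,\eta^2\lambda\beta.
 \label{eq:check}
\end{equation}
Otherwise begin the next attempt.
\end{enumerate}
If interrupted, the rule returns $\bot$.

\section{Guarantees}

Neither rule needs to know $\Delta$, $r$, or $T^\star$.

\begin{theorem}[Fixed-checkpoint certification at the sharp rate]
\label{thm:main}
\leavevmode
\begin{itemize}
\item[(i)] The checkpoint rule is $\delta$-correct on $\cL_4$. Suppose the
model is polyhedral, $0<\Delta\le1$, and the contrast bounds have error
below $\Delta/2$. Under any law in $\cL_4$ with moments $\theta^\star$,
with probability at least $1-\delta$, the rule has returned $x^\star$ by
every checkpoint with
\[
 N_j\ge C_\star\,\Delta^{-\nu}\log(KJ/\delta),
\]
where $\nu$ is given by \eqref{eq:nu}.
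\item[(ii)] In the unrestricted model, $\nu$ is at most
\[
 \nu(M,r)=\begin{cases}2^{M-r+1},&r\le2,\\ 2^{M-r+2},&r\ge3,\end{cases}
\]
and this exponent is optimal for all $1\le r\le M$. Precisely, there are
queries, two decisions, a covariance whose fiber has largest rank $r$, and
$c_0>0$ with the following property. For each small $\Delta>0$ some mean
has margin $\Delta$, and every rule that is $\delta$-correct on Gaussian
laws and returns $x^\star$ with probability at least $1-\delta$ at that
Gaussian instance has
\[
 \E T\ge c_0\,\Delta^{-\nu(M,r)}\log(1/\delta).
\]
Under \textup{(R1)}, the exponent $2^{M-r+1}$ is optimal in the same
sense.
\end{itemize}
\end{theorem}

\paragraph{Proof.} See Appendix~\ref{app:main}.

\medskip
The lower bound allows adaptive queries and adaptive stopping. The models
in its proof form a bounded set, so it persists on a large enough compact
convex class. An individual instance may be much easier than the worst
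case, and the sequential rule adapts to it.

\begin{theorem}[Expected stopping time]
\label{thm:seq}
Let $4<p\le6$. There are positive constants $C_1,\eta_0,C,C'$, depending
only on $p$ and $\kappa$, such that the following holds for every class
$\Th$ and every $\eta\le\eta_0$. The sequential rule is $\delta$-correct
on $\cL_p$. If $T^\star<\infty$, put
\[
 B=\bigl[(1+C\eta)T^\star+K\eta^{-C}\bigr]\log\frac1\delta
 +\frac{CK}{\eta^3}\bigl[T^\star+(K/\eta)^C\bigr]
 \log\frac{K\log(T^\star+3)}{\eta}.
\]
Then $\E T\le B$ under the Gaussian law with moments $\theta^\star$, and
$\E T\le C'B$ under every law in $\cL_p$ with those moments.
\end{theorem}

\paragraph{Proof.} See Appendix~\ref{app:seq}.

\medskip
Fix $K$ and $\eta$. Take any sequence of Gaussian instances with
$T^\star\to\infty$, $\delta\to0$, and
$\log\log T^\star=o(\log(1/\delta))$. The ratio of $\E T$ to the lower
bound $T^\star\operatorname{kl}(1-\delta,\delta)$ then has limit superior
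at most $1+C\eta$. That lower bound applies even to rules that assume
Gaussian responses. In a polyhedral model with $0<\Delta\le1$,
Proposition~\ref{prop:modulus} and the choice $\eta=\eta_0$ give
\[
 \E T\le C_\star\Delta^{-\nu}
 \bigl(\log(1/\delta)+\log\log(3/\Delta)\bigr)
 \qquad\text{on }\cL_p.
\]

\begin{remark}[Fourth moments do not give constant one]
Take $M=c=1$, $S=\{1\}$, $\X=\{0,1\}$, a known mean $-1$, and true law
$\mathcal N(-1,1-\eps)$. Then $T^\star\sim4/\eps^2$ as $\eps\to0$. With
probability $\pi=4\eps^2/(\kappa-3)$, replace the response by
$-1\pm\sqrt{2\eps/\pi}$ with a fair sign. For small $\eps$ the mixture has
variance above one and kurtosis at most $\kappa$. It therefore lies in
$\cL_4$ and has the opposite optimum. The relative entropy of the Gaussian
with respect to it is $-\log(1-\pi)$. Change of measure shows that
correctness on $\cL_4$ raises the first bound in \eqref{eq:lower} by a
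factor of at least $(\kappa-3)/16-o(1)$. For $\kappa>19$,
Theorem~\ref{thm:seq} thus needs $p>4$.
\end{remark}

\section{Finite-sample comparisons}

Table~\ref{tab:rates} collects the exponents. The linear modulus assumed
in \cite{ap} holds in the first two rows. It fails on every instance that
forces an exponent above two.

\begin{table}[ht]
\centering
\caption{Exact worst-case exponent of $1/\Delta$ in the unrestricted
model.}
\label{tab:rates}
\begin{tabular}{lcl}
\toprule
Case & Exponent & Attained by\\
\midrule
Queries form a basis & $2$ & Proposition~\ref{prop:hard}(a)\\
$r=M$, competitor variances positive on $F$ & $2$
 & Proposition~\ref{prop:hard}(a)\\
$r=M\ge3$ & $4$ & Proposition~\ref{prop:hard}(b)\\
Largest rank $r$, regular & $2^{M-r+1}$
 & Proposition~\ref{prop:hard}(a)\\
Largest rank $r\ge3$ & $2^{M-r+2}$ & Proposition~\ref{prop:hard}(b)\\
No condition & $2^M$ & Proposition~\ref{prop:hard}(a)\\
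\bottomrule
\end{tabular}
\end{table}

The lower bounds in parts (a) and (b) have explicit constants. For $M=6$,
$r=1$, and $c=1$, the instance has 21 queries, each of variance one. At
margin $\Delta=0.1$, inequality~\eqref{eq:explicit} below gives
$T^\star\ge4^6\cdot5^{64}>10^{48}$.

\section{Discussion and limitations}

A positive margin establishes that a decision is identified, but it can
greatly understate the cost of certifying it. When identification rests on
positive semidefiniteness, each unit of rank deficiency can double the
exponent. This is a limit of the observations, and no confidence region or
adaptive allocation removes it.

The exponents are worst cases for given $M$ and $r$. Their constants
depend on the queried variances, as Remark~\ref{rem:constant} shows they
must. The margin rate is proved for polyhedral models only, whereas
Theorem~\ref{thm:seq} covers every class. Its leading constant is matched
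only at Gaussian laws and for large $T^\star$. Its lower-order terms are
not optimized, and we do not claim smaller numerical budgets on the seven
instances of \cite{ap} at $\delta=0.05$. We report no experiments and do
not bound the running time of the contrast or planning problems.

\section*{Impact Statement}
This work is theoretical. It cautions against sizing an experiment from
the decision margin alone when the latent covariance may be singular.

\appendix
\section{Proofs of Main Statements}

\subsection{Proof of Proposition~\ref{prop:modulus}}
\label{app:modulus}
Here $C$ denotes constants with the dependence allowed for $C_\star$, and
matrix norms are Frobenius norms. We use Hoffman's bound \cite{hoffman}:
the distance from $u$ to a nonempty polyhedron $\{u':Lu'\le l\}$ is at
most a constant, depending only on $L$, times $\|(Lu-l)_+\|$.

Let $\theta=(\mu,\Sigma)$. Hoffman's bound gives $\mu'\in\mathcal U$ with
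$q^\top\mu'=m_q^\star$ for all $q$ and $\|\mu-\mu'\|\le C\eps$, where $C$
is independent of $\mu^\star$. The matrices in $\cP\cap\mathbb S^M_+$
whose query variances are within one of $v_q^\star$ form a closed convex
set with the same recession cone as $F$. That set is bounded, so
$\|\Sigma\|\le C$. It remains to compare $\Sigma$ with a member of $F$.

\paragraph{Facial reduction.}
We construct subspaces $\R^M=V_0\supsetneq V_1\supsetneq\cdots$ that do
not depend on $\theta$. Let $\Pi_k$ be the orthogonal projector onto
$V_k$, let $\eps_k=\eps^{2^{-k}}$, and define the polyhedron
\[
 \cP_k=\{X\in\cP:\ X=\Pi_kX\Pi_k,\ q^\top Xq=v_q^\star\text{ for all }q\}.
\]
The construction maintains
\begin{equation}
 F\subseteq\cP_k,\qquad
 \operatorname{dist}(\Sigma,\cP_k)\le C\eps_k,\qquad
 \|\Sigma^{1/2}(I-\Pi_k)\|\le C\eps_k.
 \label{eq:invariant}
\end{equation}
For $k=0$ this is Hoffman's bound. Stop if $\cP_k$ contains a matrix that
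is positive definite on $V_k$. Otherwise separate $\cP_k$ from the open
cone of such matrices. This gives a nonzero $Y=\Pi_kY\Pi_k\succeq0$ with
$\langle Y,X\rangle\le0$ on $\cP_k$. The matrix $Z=Y+I-\Pi_k\succeq0$ also
has $\langle Z,X\rangle\le0$ on $\cP_k$. Put
$V_{k+1}=\ker Z\subsetneq V_k$.

Each $X\in F$ is positive semidefinite with $\langle Z,X\rangle\le0$, so
its range lies in $V_{k+1}$. Since $I-\Pi_{k+1}\preceq CZ$,
\[
 \|\Sigma^{1/2}(I-\Pi_{k+1})\|^2\le C\langle Z,\Sigma\rangle
 \le C\operatorname{dist}(\Sigma,\cP_k)\le C\eps_{k+1}^2.
\]
Hence $\|\Sigma-\Pi_{k+1}\Sigma\Pi_{k+1}\|\le C\eps_{k+1}$. Hoffman's
bound for $\cP_{k+1}$ completes \eqref{eq:invariant} at $k+1$.

The process stops at some step $d$ with a matrix $\Sigma^\circ\in\cP_d$
that is positive definite on $V=V_d$. Then $\Sigma^\circ\in F$, so
$\dim V=r$ and $d\le M-r$. Put $\Pi=\Pi_d$, $e=\eps_d$, and
$\tS=\Pi\Sigma\Pi$. For every query or decision $x$,
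\begin{equation}
 |\sigma_\Sigma(x)-\sigma_{\tS}(x)|
 \le\|\Sigma^{1/2}(I-\Pi)x\|\le Ce.
 \label{eq:project}
\end{equation}

\paragraph{A one-sided correction.}
By \eqref{eq:invariant}, some $X\in\cP_d$ has $\|X-\tS\|\le Ce$. Both
matrices are supported on $V$, so $X+t\Sigma^\circ\succeq\tS$ for a
suitable $t=Ce$. The matrix $\Sigma'=(X+t\Sigma^\circ)/(1+t)$ lies in
$\cP_d$ and is positive semidefinite, so it lies in $F$. It satisfies
$(1+t)\Sigma'\succeq\tS$ and $\|\Sigma'-\tS\|\le Ce$. These two facts
give, respectively,
\begin{equation}
 \sigma_{\tS}(x^\star)\le\sigma_{\Sigma'}(x^\star)+Ce,\qquad
 \sigma_{\tS}(z)\ge\sigma_{\Sigma'}(z)-C\sqrt e.
 \label{eq:onesided}
\end{equation}
Under (R1), $\sqrt e$ can be replaced by $e$. This is trivial if the
variance of $z$ vanishes on $F$. If it is positive on the compact set $F$,
then $\sigma_{\Sigma'}(z)$ is bounded below, and we divide
$|\sigma^2_{\Sigma'}(z)-\sigma^2_{\tS}(z)|\le Ce$ by
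$\sigma_{\Sigma'}(z)+\sigma_{\tS}(z)$.

\paragraph{Rank two.}
Assume (R2). The vectors $\Pi q$ span the plane $V$, and they are nonzero
because $v_q^\star>0$. If three of them are pairwise nonparallel, their
variances determine a quadratic form on $V$. Then $F$ is a point and (R1)
holds. Otherwise every $\Pi q$ is a multiple of one of two independent
vectors $\Pi q_1,\Pi q_2$. We may assume $e$ is small, since otherwise
$\Sigma'=\Sigma^\star$ works with a larger constant. Define a linear map
$G$ that vanishes on $V^\perp$ and satisfies
\begin{equation}
 G\,\Pi q_i=\frac{\sigma_{\Sigma^\star}(q_i)}{\sigma_{\tS}(q_i)}\,\Pi q_i,
 \qquad i=1,2.
 \label{eq:rescale}
\end{equation}
By \eqref{eq:project}, $\|G-\Pi\|\le Ce$. The matrix
$\Sigma'=G^\top\tS G$ has $\sigma_{\Sigma'}(x)=\sigma_{\tS}(Gx)$. It thus
has the true query variances and lies in $F$. Also
$|\sigma_{\Sigma'}(x)-\sigma_{\tS}(x)|\le\sigma_{\tS}((G-\Pi)x)\le Ce$
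for every decision $x$. So \eqref{eq:onesided} again holds with $e$ in
place of $\sqrt e$.

\paragraph{Conclusion.}
The model $(\mu',\Sigma')$ lies in the fiber, so its contrasts are at
least $\Delta$. By \eqref{eq:project} and \eqref{eq:onesided}, the
contrasts at $\theta$ are at least $\Delta-Ce$ in the regular case and
$\Delta-C\sqrt e$ in general. The first claim follows from
$e\le\eps^{2^{-(M-r)}}$.

Every $\theta\in A_{x^\star}$ therefore has a query with
$\|b_q(\theta)-b_q^\star\|\ge\Delta^{\nu/2}/C$. In the notation of
\eqref{eq:DQ}, $2D\ge(s^{-1/2}-1)^2+a^2/s$. This implies
$D(b_q^\star,b')\ge\min\{1,\|b'-b_q^\star\|^2\}/C$. Equal weights
$\omega_q=C\Delta^{-\nu}$ are thus feasible in \eqref{eq:Tstar}. \qed

\subsection{Proof of Proposition~\ref{prop:hard}}
\label{app:hard}
When the queries span and $\X=\{x^\star,z\}$, the mean is identified and
can be chosen to give any margin $\Delta$. Suppose $\Sigma'\succeq0$
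satisfies
\begin{equation}
 \begin{gathered}
 \sigma_{\Sigma'}(z)-\sigma_{\Sigma'}(x^\star)
 <\min_{\Sigma\in F}[\sigma_\Sigma(z)-\sigma_\Sigma(x^\star)]-\Delta/c,\\
 1\le q^\top\Sigma'q/v_q^\star\le1+u\quad\text{for all }q.
 \end{gathered}
 \label{eq:witness}
\end{equation}
Then $(\mu^\star,\Sigma')\in A_{x^\star}$. Each of its query divergences
is at most $\frac12[\log(1+u)-u/(1+u)]\le u^2/4$. Hence
$T^\star\ge4/u^2$.

\paragraph{A chain of constraints.}
Fix $n\ge1$ and index coordinates by $0,\dots,n$. Choose
$N=\binom{n+2}2$ distinct nodes in $(0,1)$, and put
\[
 \psi(t)=(1,\,t,\,t^2,\,t^4,\dots,t^{2^{n-1}})^\top.
\]
By Descartes' rule of signs, a polynomial with at most $N$ monomials that
vanishes at the nodes is zero. In particular, the vectors $\psi(t)$ at the
nodes span $\R^{n+1}$. Likewise, for symmetric $X$, the equation
$\psi^\top X\psi=1$ holds at the nodes only if it holds identically. By
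uniqueness of binary expansions, the only coincidences among the monomials
$\psi_i\psi_j$, $i\le j$, are $\psi_i^2=\psi_0\psi_{i+1}$ for $1\le i<n$.
The equation at the nodes is therefore equivalent to
\begin{equation}
 X_{00}=1,\qquad X_{ii}+2X_{0,i+1}=0\quad(1\le i<n),\qquad
 \text{all other entries zero}.
 \label{eq:chain}
\end{equation}
Note that $X_{nn}=0$ is among these conditions.

For $h>0$ put $h_i=2^{-i}h^{2^i}$. Let $\Sigma^h$ be the symmetric matrix
with $\Sigma^h_{00}=1$, $\Sigma^h_{ii}=h_i$ for $1\le i\le n$,
$\Sigma^h_{0,i+1}=-h_i/2$ for $1\le i<n$, and zeros elsewhere. The Schur
complement of its lower diagonal block is
\[
 1-\sum_{i=1}^{n-1}\frac{h_i^2}{4h_{i+1}}
 =1-\sum_{i=1}^{n-1}2^{-i-1}>0,
\]
so $\Sigma^h\succ0$. Moreover
\begin{equation}
 \psi(t)^\top\Sigma^h\psi(t)=1+h_nt^{2^n},\qquad
 \sigma_{\Sigma^h}(e_0)=1,\qquad \sigma_{\Sigma^h}(e_1)=h/\sqrt2.
 \label{eq:Sh}
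\end{equation}

\paragraph{Part (a), rank one.}
Query $\psi(t)$ at the nodes, and let $\Sigma^\star=e_0e_0^\top$. If
$X\succeq0$ satisfies \eqref{eq:chain}, then $X_{nn}=0$ forces $X_{0n}=0$.
For $n\ge2$ this forces $X_{n-1,n-1}=0$, and the argument repeats down to
$X_{11}=0$. Thus $F=\{\Sigma^\star\}$. Take $x^\star=e_1$, $z=e_0$, and
$h=2\Delta/c$. By \eqref{eq:Sh}, $\Sigma^h$ satisfies \eqref{eq:witness}
with $u=h_n$. Therefore
\begin{equation}
 T^\star\ge4^{n+1}\Bigl(\frac{c}{2\Delta}\Bigr)^{2^{n+1}}.
 \label{eq:explicit}
\end{equation}
This instance has dimension $n+1$ and largest rank one.

\paragraph{Part (b), rank three.}
Add a coordinate $n+1$. At each node query both vectors
$(\psi(t),\pm\sqrt{1-t^2})$; these span $\R^{n+2}$. Let
$\Sigma^\star=\frac12(e_0e_0^\top+e_1e_1^\top+e_{n+1}e_{n+1}^\top)$, so
every query has variance one. A member of $F$ with leading block $X$,
off-diagonal column $g$, and last diagonal entry $\ell$ satisfies
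\[
 \psi^\top X\psi\pm2\sqrt{1-t^2}\,g^\top\psi+\ell(1-t^2)=1
\]
at the nodes. Subtracting the two equations gives $g=0$. Then
$X'=X+\ell(e_0e_0^\top-e_1e_1^\top)$ satisfies \eqref{eq:chain}. The
matrices $X'$ and $X\succeq0$ agree in rows $2,\dots,n$. The descent in
part (a) therefore still makes those rows zero and gives $X'_{11}=0$. So
$X'=e_0e_0^\top$ and
\[
 F=\{(1-\ell)e_0e_0^\top+\ell(e_1e_1^\top+e_{n+1}e_{n+1}^\top):
 0\le\ell\le1\}.
\]
Take $x^\star=e_1$ and $z=e_{n+1}$, whose standard deviations agree
throughout $F$. Under $\Sigma'=\Sigma^h\oplus0$ they are $h/\sqrt2$ and
$0$. With $h=2\Delta/c$, condition~\eqref{eq:witness} holds for $u=h_n$,
and \eqref{eq:explicit} follows. This instance has dimension $n+2$ and
largest rank three.

\paragraph{Other ranks.}
Append $j$ coordinates, query each of them alone, and extend
$\Sigma^\star$ and $\Sigma'$ by an identity block. The leading block of
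any member of the new fiber lies in the old fiber. So the largest rank
rises by exactly $j$, and \eqref{eq:witness} is unaffected. In part (a) we
obtain $n=M-r$, and in part (b) $n=M-r+1$. The exponent $2^{n+1}$ is as
claimed.

Only part (a) with $r=M$ remains. Query the coordinate vectors, and take
$\Sigma^\star=I$, $x^\star=e_1$, $z=-e_1$, and $\mu^\star=-\Delta e_1/2$.
Negating the mean reverses the decision at divergence $\Delta^2/2$, so
$T^\star\ge2\Delta^{-2}$.

\paragraph{Part (c).}
Let $n=M-3$. Take an orthonormal basis $f_1,f_2,w_0$ of $\R^3$ and set
$f_{i+2}=f_i$. For $1\le i\le n$, define
\[
 g_i=\langle w_{i-1},f_i\rangle\ge0,\qquad
 w_i=\frac{w_{i-1}+f_i}{\sqrt{2+2g_i}},\qquad
 k_i=\sqrt{\frac{1+g_i}2}.
\]
Each $w_i$ is a unit vector with
$\langle w_i,w_{i-1}\rangle=\langle w_i,f_i\rangle=k_i$. It has a positive
component along $w_0$, so $w_i,f_1,f_2$ are independent. Let
$\Sigma^\star$ be the Gram matrix of $f_1,f_2,w_0,\dots,w_n$. Query all
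coordinates, the three pairs among $f_1,f_2,w_0$, and the pairs
$(w_i,w_{i-1})$ and $(w_i,f_i)$. These $2M-3$ pair sums have positive
variance and reveal the corresponding inner products.

A member of $F$ is a Gram matrix of unit vectors. After an isometry, its
first three vectors are $f_1,f_2,w_0$. If it agrees with our configuration
through $w_{i-1}$, its next vector has inner product
$2k_i/\sqrt{2+2g_i}=1$ with $w_i$, and so equals $w_i$. Hence
$F=\{\Sigma^\star\}$.

For small $\eps>0$, keep $f_1,f_2$ and put
$w_0'=\sqrt{1-\eps^2}\,w_0+\eps f_1$. We construct unit vectors $w_i'$ so
that, as $\eps\to0$,
\begin{equation}
 u_i:=\langle w'_{i-1}-w_{i-1},f_i\rangle\asymp\eps^{2^{1-i}},
 \qquad u_i>0,\qquad \|w'_{i-1}-w_{i-1}\|=O(u_i).
 \label{eq:flex}
\end{equation}
This holds at $i=1$. Given it at $i\le n$, let $o_i$ be the unit normal to
$w'_{i-1}$ and $f_i$ with $\langle o_i,f_{i+1}\rangle>0$. By the
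independence noted above, this inner product stays bounded away from zero.
Set
\[
 w_i'=\frac{k_i(w'_{i-1}+f_i)}{1+g_i+u_i}
 +\sqrt{\frac{u_i}{1+g_i+u_i}}\;o_i.
\]
Since $\langle w'_{i-1},f_i\rangle=g_i+u_i$, this is a unit vector whose
inner products with $w'_{i-1}$ and $f_i$ both equal $k_i$. Its first term
is $w_i+O(u_i)$. Thus $u_{i+1}$ is positive and of order $\sqrt{u_i}$, and
$\|w_i'-w_i\|=O(\sqrt{u_i})$. This is \eqref{eq:flex} at $i+1$.

The new Gram matrix $\Sigma'$ changes a single query variance, that of the
pair $(w_0,f_1)$, from $1$ to $1+\eps$. Let $z$ be a coordinate vector,
and let $x^\star$ be the sum of the coordinate vectors indexed by $w_n$
and $f_{n+1}$. The standard deviation of $z$ stays at one. That of
$x^\star$ is $\|w_n+f_{n+1}\|>0$ under $\Sigma^\star$, and it rises by an
amount of order $u_{n+1}\asymp\eps^{2^{-n}}$. So \eqref{eq:witness} holds
with $u=\eps=(C\Delta)^{2^n}$ for a large constant $C$. The forced
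exponent is $2^{n+1}=2^{M-2}$. \qed

\subsection{Proof of Proposition~\ref{prop:design}}
\label{app:design}
Suppose $S$ is a basis. As before, we may assume $\eps$ is small. Apply
the rescaling \eqref{eq:rescale} to all $M$ queries, with $\Pi=I$ and
$\tS=\Sigma$. Then $\|G-I\|\le C_\star\eps$ and $G^\top\Sigma G\in F$.
Every decision's standard deviation moves by at most $C_\star\eps$. The
conclusion of Appendix~\ref{app:modulus} now applies with $\nu=2$.

Otherwise $S$ contains a minimal dependent set, which has at least three
elements. Rescaling a query by a nonzero number changes neither the fiber
nor $T^\star$. We may therefore write $q_0=q_1+\dots+q_k$, where $k\ge2$
and $q_1,\dots,q_k$ are independent. Choose $w$ with $q_i^\top w>0$ for
$1\le i\le k$ and $q^\top w\ne0$ for all $q\in S$. Let
$\Sigma^\star=ww^\top$.

Every $\Sigma\in F$ satisfies
$\|\Sigma^{1/2}q_0\|=\sum_{i=1}^k\|\Sigma^{1/2}q_i\|$. The vectors
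$\Sigma^{1/2}q_i$ are then positive multiples of each other. Hence the
nonzero vector $x^\star=q_1/(q_1^\top w)-q_2/(q_2^\top w)$ has zero
variance on $F$. Take $z=q_1$ and $\Sigma'=\Sigma^\star+h^2I$. The
standard deviation of $x^\star$ rises by $h\|x^\star\|$. That of $z$, and
all query variances, rise by $O(h^2)$. With $h$ a large multiple of
$\Delta$, condition~\eqref{eq:witness} holds for $u=O(\Delta^2)$, which
forces exponent $4$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
By \eqref{eq:mom} with $\alpha=\delta/J$, the estimates at all checkpoints
with $\eps_j\le1/10$ are $\eps_j$-accurate with probability at least
$1-\delta$. On this event $\theta^\star\in\mathcal H_j$ at each of them,
so any returned decision is optimal.

On the same event $\hat v_q\le2v_q^\star$. Since
$\sqrt{Q(\hat b_q,b')}$ is a norm of $b'-\hat b_q$, every
$\theta\in\mathcal H_j$ has
$\max_q\|b_q(\theta)-b_q^\star\|\le C_\star\eps_j$. The stated budget,
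with a large enough constant, makes $\eps_j$ an arbitrarily small multiple
of $\Delta^{\nu/2}$. By Proposition~\ref{prop:modulus}, all contrasts
against $x^\star$ are then at least $\Delta/2$ on $\mathcal H_j$. Their
computed lower bounds are positive, which proves (i).

Unrestricted instances with $r\le2$ are regular, so $\nu\le\nu(M,r)$. The
lower bounds in (ii) follow from \eqref{eq:lower} and
Proposition~\ref{prop:hard}. Use part (a) for $r\le2$ and for the claim
under (R1), and part (b) for $r\ge3$. \qed

\subsection{Proof of Theorem~\ref{thm:seq}}
\label{app:seq}
Constants $C$ now depend only on $p$ and $\kappa$. In the soundness and
acceptance steps they do not depend on $C_1$. We take $C_1$ large in terms
of them, and then take $\eta_0$ small.

Condition on the pilot of one attempt and fix a query. Let $a,s$ be as in
\eqref{eq:DQ} for $(b,b')=(\hat b_q,b_q^\star)$, and write
$Q_q=Q(\hat b_q,b_q^\star)$. Define $U^\star$ like $U$, but with the true
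mean and variance. Then $\E U^\star=0$, $\E\|U^\star\|^{p/2}\le C$, and
\begin{equation}
 U=H_q+G_qU^\star,\qquad
 H_q=\begin{pmatrix}a\\(a^2+s-1)/\sqrt2\end{pmatrix},\qquad
 G_q=\begin{pmatrix}\sqrt s&0\\ \sqrt2\,a\sqrt s&s\end{pmatrix}.
 \label{eq:affine}
\end{equation}
In particular $\|G_q\|\le C(1+a^2+s)\le C(1+\|H_q\|)$.

\paragraph{Soundness.}
This step does not assume that the pilot is accurate. Write $H=H_q$, and
define
\[
 w=\frac{\|H\|}{1+\|H\|/\rho},\qquad
 \zeta=\frac{H}{\lambda(1+\|H\|/\rho)^2},\qquad
 g=\zeta^\top(H-U),\qquad
 \ell=g-\frac{g^2}2-\frac{\eta w^2}\lambda.
\]
We have $w\le\rho\le\eta$, $\zeta^\top H=w^2/\lambda$, and
$\|\zeta\|(1+\|H\|)\le w/\lambda$. By \eqref{eq:affine}, $\E g=0$ and
\[
 \E|g|^{p/2}\le C(w/\lambda)^{p/2}\le C\rho^{p/2-2}w^2/\lambda.
\]
The function $e^{g-g^2/2}$ has bounded second and third derivatives, and
its second-order Taylor polynomial at zero is $1+g$. So it is at most
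$1+g+C\min\{g^2,|g|^3\}\le1+g+C|g|^{p/2}$. For large $C_1$ this gives
$\E e^{g-g^2/2}\le1+\eta w^2/\lambda$, and hence $\E e^\ell\le1$. Let $Z$
be the sum of the scores $\ell$ over all responses in the check. They are
independent given the pilot, so Markov's inequality gives
\begin{equation}
 \Pr\{Z\ge\log(2^k/\delta)\}\le\delta2^{-k}.
 \label{eq:markov}
\end{equation}

Now suppose \eqref{eq:check} holds. With bars denoting averages at $q$,
\[
 \bar g\ge\frac{w^2-w\|\bar U_q\|}\lambda,\qquad
 \bigl(\overline{g^2}\bigr)^{1/2}
 \le\frac{w^2}\lambda+(\zeta^\top\bar V_q\zeta)^{1/2}
 \le\frac{(1+2\eta)w}{\sqrt\lambda}.
\]
Since $w\|\bar U_q\|\le\eta w^2+\|\bar U_q\|^2/\eta$, it follows that
$\lambda\bar\ell\ge(1-C\eta)w^2/2-\|\bar U_q\|^2/\eta$. If
$\|H\|>\eta\rho$, then $w\ge\eta\rho/2$ and $w^2/2\ge\tau$. If
$\|H\|\le\eta\rho$, then
$\sqrt{2Q_q}\le\|H\|+a^2\le(1+\eta)\|H\|\le(1+\eta)^2w$. In both cases
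\begin{equation}
 \lambda\bar\ell\ge(1-C\eta)\min\{Q_q,\tau\}-\|\bar U_q\|^2/\eta.
 \label{eq:score}
\end{equation}

If the planned decision $x$ is wrong, then $\theta^\star\in A_x$, and
\eqref{eq:plan} gives $\sum_q\omega_qQ_q\ge1$. Because every
$\omega_q\ge1/\tau$, also $\sum_q\omega_q\min\{Q_q,\tau\}\ge1$. Multiply
\eqref{eq:score} by $n_q/\lambda$, sum over $q$, and use
$n_q\ge\lambda\beta\omega_q$ and \eqref{eq:check}. The result is
\[
 Z\ge(1-C\eta)\beta-22\eta\beta\ge\log(2^k/\delta)
\]
for large $C_1$ and small $\eta_0$. By \eqref{eq:markov}, attempt $k$
returns a wrong decision with probability at most $\delta2^{-k}$. Summing
over $k$ proves $\delta$-correctness.

\paragraph{Acceptance.}
Let $\Lambda$ be the largest eigenvalue of $\E U^\star U^{\star\top}$ over
all queries. It equals one for Gaussian laws and is at most $(\kappa+1)/2$
on $\cL_p$. Consider an attempt with $\lambda\ge\Lambda$. Since
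$\sum_j\alpha_j\le\eta$, all of its pilot stages are accurate with
probability at least $1-\eta$. Suppose the pilot ends at an accurate stage
$j$, and put $\eps=\eta/\sqrt{t_j}$. Then $\|H_q\|\le2\eps$ and
$\|G_q-I\|\le C\eps$. As $t_j\ge n_0\ge1/\eta_0$,
\[
 \E UU^\top\preceq(1+C\eps)\Lambda I\preceq(1+\eta/2)\lambda I.
\]

The entries of $UU^\top$ have moments of order $p/4\in(1,3/2]$ bounded by
$C$. The von Bahr--Esseen inequality \cite{vbe} states that
$\E|\sum_iX_i|^\gamma\le2\sum_i\E|X_i|^\gamma$ for independent centered
$X_i$ and $1\le\gamma\le2$. An entry of $\bar V_q$ therefore deviates from
its mean by more than $\eta/4$ with probability at most
$C\eta^{-p/4}n_0^{1-p/4}$. This is at most $\eta/(3K)$ for large $C_1$. So
the first condition in \eqref{eq:check} fails with probability at most
$\eta$.

Next, $\E\sum_qn_q\|\bar U_q-H_q\|^2\le3\lambda K$. With probability at
least $1-\eta$, this sum is at most
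$3\lambda K/\eta\le3\eta^2\lambda\beta$. Also
$\sum_qn_q\le\lambda\beta t_j+K(n_0+1)\le2\lambda\beta t_j$, so
$\sum_qn_q\|H_q\|^2\le8\eta^2\lambda\beta$. Together these imply the
second condition in \eqref{eq:check}, since $2(3+8)=22$. The next step
shows that the pilot ends almost surely. An attempt with
$\lambda\ge\Lambda$ thus returns a decision with probability at least
$1-3\eta$.

\paragraph{Cost of the pilot.}
Taylor expansion of \eqref{eq:DQ} gives $D\le(1+C\eta)Q$ when $Q\le\tau$.
If $\omega$ is feasible in \eqref{eq:Tstar}, the weights
$(1+C\eta)\omega_q+1/\tau$ therefore form a plan for $x^\star$ at
$b^\star$. Indeed, an alternative with $Q\ge\tau$ at some query is handled
by the added term, and any other alternative by the Taylor bound. Fix such
a plan $\omega^\circ$ with
\[
 |\omega^\circ|\le W_0:=(1+C\eta)(T^\star+K/\tau).
\]

Suppose stage $j$ is accurate and $t_j\ge W_0$. Then
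$v_q^\star/\hat v_q\ge1-2\eps$, where $\eps=\eta/\sqrt{t_j}$. For every
$b'$, the triangle inequality gives
\[
 \sqrt{Q(\hat b_q,b')}+\eps\ge(1-2\eps)\sqrt{Q(b_q^\star,b')}.
\]
By Minkowski's inequality, every $\theta\in A_{x^\star}$ satisfies
\[
 \Bigl(\sum_q\omega_q^\circ Q(\hat b_q,b_q(\theta))\Bigr)^{1/2}
 \ge1-2\eps-\eps\sqrt{W_0}\ge1-3\eta.
\]
So $(1-3\eta)^{-2}\omega^\circ$ is a plan at $\hat b$, and the selected
plan costs at most $W:=(1+\eta)(1-3\eta)^{-2}W_0$. Two facts follow. An
accurate stage with $t_j\ge W$ ends the pilot. A pilot that ends at any
accurate stage has $|\omega|\le W$; when $t_j<W_0$ this holds because
$|\omega|\le t_j$.

Let $j_0$ be the first stage with $t_j\ge W$, so that
$t_{j_0}\le2(W+n_0)$. The stages use independent data, so stage $j_0+i$ is
reached with probability at most $4^{-i}$. Hence
$\sum_j\Pr(\text{stage $j$ is reached})\,t_j\le3t_{j_0}$. A stage is
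inaccurate with probability at most $\eta/n_0$, and $|\omega|\le t_j$ if
the pilot ends there. Consequently
\[
 \E|\omega|\le W+3\eta\,t_{j_0}/n_0\le(1+C\eta)(T^\star+K/\tau).
\]
By \eqref{eq:mom} and the same geometric sum, the expected number of pilot
observations is at most
\[
 CK\eta^{-2}(W+n_0)\log\bigl(Kn_0(j_0+1)/\eta\bigr).
\]

\paragraph{Total cost.}
The check uses at most $\lambda\beta\,\E|\omega|+K(n_0+1)$ observations in
expectation. We have $1/\tau\le\eta^{-C}$, $n_0\le(K/\eta)^C$, and
$j_0\le2+\log_2W$. So the first attempt has expected cost at most a
quantity $B_0$ of the same form as $B$. In attempt $k$, the product
$\lambda\beta$ is at most $k2^{k-1}$ times its first value, and the pilot
has the same law. Its expected cost is thus at most $k2^{k-1}B_0$.

The attempts are independent. For a Gaussian law $\Lambda=1$, and
\[
 \E T\le\sum_{k\ge1}(3\eta)^{k-1}k2^{k-1}B_0=(1-6\eta)^{-2}B_0\le B
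\]
after enlarging $C$. For a general law in $\cL_p$, the geometric decay
starts after at most $\lceil\log_2((\kappa+1)/2)\rceil$ attempts. The same
sum then gives $\E T\le C'B$. \qed

\end{document}
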